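# Self-Powered Linear Control with Lossy Storage Has No Finite Algebraic Feasibility Test, Even up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract—** A self-powered control system runs on the energy it absorbs, which it keeps in a storage device with leakage time constant $\tau_S$ and transmission-loss time constant $\tau_L$. For $\tau_L=0$, a linear matrix inequality (LMI) decides whether a linear feedback law is feasible. For $\tau_L>0$, the known LMI is only sufficient. We show that no finite algebraic condition closes this gap. Already for one actuator and controller order seven, every semialgebraic sufficient condition underestimates the largest feasible $\tau_L$ by an unbounded factor. For laws of order $n$ with $n$ actuators and binary-encoded rational data, approximating that value within $2^{n^{1/5}}$ is NP-hard. It is also NP-hard to approximate, within any factor, the optimal frequency-weighted $H_2$ performance of linear time-invariant self-powered control with many actuators. These obstructions come from nearly lossless laws. For laws with strictly dissipative feedthrough and passivity margin $\eta>0$, an explicit formula gives the largest feasible $\tau_L$ within a factor $80/\eta^2$, whatever the order and the number of actuators.

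**Index Terms—** Vibration, Regeneration, Passivity, Computational complexity

## I. INTRODUCTION

Regenerative actuators allow a vibration control system to supply its own power [1]. Energy removed from the structure passes through a common bus into a storage device, and is drawn back when the feedback law calls for it. With ideal hardware, a linear law can be realized in this way exactly when it is passive, which the Positive Real Lemma expresses as an LMI. Real storage leaks, and it dissipates energy whenever it is charged or discharged.

Scruggs [2] modeled these losses by two time constants, $\tau_S$ and $\tau_L$, and gave a pair of LMIs sufficient for feasibility. He applied them to two design tasks: finding the least efficient storage that realizes a given law, and optimizing $H_2$ performance for given storage. He noted that the LMIs are not necessary, and left the true optimal performance as an open question.

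Ligeikis and Scruggs [3] gave complete proofs and treated time-varying laws. They also found a necessary condition, which meets the sufficient one for $\tau_L=0$ and for $\tau_L\to\infty$. The sufficient condition has since been used in hardware experiments [4]. When the storage is ideal, $H_2$ design is an infinite-dimensional convex problem [5].

The natural remaining goal is a version of the Positive Real Lemma for lossy storage that is exact, or at least accurate to a fixed factor. This paper proves that no finite algebraic one exists (Theorem 2), and that both design tasks of [2] are NP-hard to approximate (Theorems 3 and 4). It also identifies when the storage problem has a simple approximate answer. For laws with a passivity margin, Theorem 1 gives a two-sided estimate that does not deteriorate with dimension. The LMIs of [2] do deteriorate on this class (Corollary 1).

Obstructions of these kinds are known for the stability of switched systems [6], [7]. Here the controller is a single, exactly known, time-invariant system, and the mechanism is different. Transmission losses are largest when the storage is almost empty, and the fraction of time it can spend almost empty depends on the arithmetic of the controller's frequencies.

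## II. POWER FLOW AND FEASIBILITY

We use the model of [2]. A law $Z$ maps actuator velocities $v\in\mathbb R^m$ to forces $f$ through
$$\dot x=A_Zx+B_Zv,\qquad f=C_Zx+D_Zv,\qquad x(0)=0 .$$
The power delivered to the bus is
$$w=-f^Tv-f^TZ_e^{-1}f, \tag{1}$$
where the diagonal matrix $Z_e\succ0$ describes the actuators. The stored energy obeys
$$\dot E_S=-\Big(\frac2{\tau_S}+\frac1{\tau_L}\Big)E_S+\sqrt{\frac{E_S^2}{\tau_L^2}+\frac{2E_Sw}{\tau_L}} . \tag{2}$$
As in [3], $Z$ is *feasible* if (2) has a unique positive solution on $[0,\infty)$ for every $E_S(0)>0$ and every locally square-integrable $v$. For given $Z_e$ and $\tau_S\in(0,\infty]$, let $\tau_L^*(Z)$ be the supremum of the $\tau_L$ for which $Z$ is feasible. As a function of $\tau_S$, this is the true Pareto front of storage parameters.

Leakage can be scaled out. Multiply $v,f,x$ by $e^{t/\tau_S}$, and put $V=e^{t/\tau_S}\sqrt{2E_S}$. Then $A_Z$ becomes $A_Z+I/\tau_S$, and (2) becomes
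$$\dot V=\frac{-V+\sqrt{V^2+4\tau_Lw}}{2\tau_L},\qquad\text{so that}\qquad V\dot V+\tau_L\dot V^2=w. \tag{3}$$
We use these scaled signals unless we say otherwise.

**LEMMA 1:** *$Z$ is feasible if and only if, for every input and every $V_0>0$, there is a locally absolutely continuous $N\ge0$ with $N(0)<V_0$ and*
$$N\dot N+\tau_L\dot N^2\le w\quad\text{a.e.} \tag{4}$$
*In particular, decreasing $\tau_L$ preserves feasibility.*

*Proof:* For necessity, take the solution of (3) starting from $V_0/2$.

For sufficiency, write (4) as $(N+2\tau_L\dot N)^2\le N^2+4\tau_Lw$. Thus the right side of the first equation in (3) is real at $V=N$, and is at least $\dot N$ there. Replace $V$ by $\max(V,N)$ under the square root. The modified equation has a global Carathéodory solution from $V_0$, which satisfies $\frac{d}{dt}(V-N)\ge-(V-N)/(2\tau_L)$. Hence $V>N$ for all time, and $V$ solves (3). The solution is unique because (3) is locally Lipschitz in $V$ where $V>N$. ∎

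We call the feedthrough *strictly dissipative* if
$$R:=-\tfrac12(D_Z+D_Z^T)-D_Z^TZ_e^{-1}D_Z\succ0 .$$
Completing the square in (1) then gives $w=|\alpha|^2-x^TMx$, where $\alpha=R^{1/2}v+K_0x$ for some matrix $K_0$. Since $w\le0$ at $v=0$, we have $M\succeq0$, say $M=C^TC$. Taking $\alpha$ as the input gives the normal form
$$\dot x=Ax+B\alpha,\qquad \beta=Cx,\qquad w=|\alpha|^2-|\beta|^2 . \tag{5}$$
Put $S(s)=C(sI-A)^{-1}B$. The *passivity margin* of $Z$ is
$$\eta=1-\|S\|_\infty .$$
It accounts for $Z_e$ and $\tau_S$, but not for $\tau_L$.

Conversely, every square, strictly proper $S$ arises from a law, namely
$$Z(s)=\tfrac12Z_e^{1/2}\big(S(s+1/\tau_S)-I\big)Z_e^{1/2}, \tag{6}$$
with $\alpha=\frac12Z_e^{1/2}v$.

## III. STORAGE PARAMETERS FOR LAWS WITH A PASSIVITY MARGIN

Let $g(t)=Ce^{At}B$. With $\|\cdot\|$ the spectral norm, define
$$\kappa=\max\Big\{\sup_{t\ge0}\|g(t)\|,\ \Big\|\int_0^\infty g^Tg\,dt\Big\|,\ \Big\|\int_0^\infty gg^T dt\Big\|\Big\}.$$
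This quantity is determined by the peak of an impulse response and two Lyapunov equations.

**THEOREM 1:** *Let $Z$ have strictly dissipative feedthrough, margin $\eta>0$, and $\kappa>0$. Then*
$$\frac{\eta^2}{160\,\kappa}\le\tau_L^*(Z)\le\frac1{2\kappa}.$$

*Proof: Upper bound.* Suppose $Z$ is feasible. By (3), $\dot V\le|\alpha|/\sqrt{\tau_L}$ and $V\dot V\le w$. While $\alpha=0$, $V$ is nonincreasing and $|\beta|^2\le V^2/(4\tau_L)$.

Apply the pulse $\alpha=d/h$ on $[0,h]$, with $|d|=1$, and set $\alpha=0$ afterwards. Then $V(h)\le V(0)+\tau_L^{-1/2}$. Letting $h$ and $V(0)$ tend to zero gives
$$|g(t)d|\le\frac1{2\tau_L},\qquad\int_0^\infty|g(t)d|^2dt\le\frac1{2\tau_L}.$$
Next apply any $\alpha$ of unit $L^2$ norm supported in $[0,t]$. Then $V(t)^2\le V(0)^2+2$, so $|\beta(t)|^2\le1/(2\tau_L)$. The supremum over $\alpha$ and $t$ bounds the third term of $\kappa$.

*Lower bound.* Put $\lambda=3\sqrt\kappa$ and $\theta=\eta/6$. We split the input at a moving threshold $\lambda b(t)$. Let $\alpha_1$ be the projection of $\alpha$ onto the ball of radius $\lambda b$, let $\alpha_2=\alpha-\alpha_1$, and let
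$$\dot b=\frac{|\alpha_1|^2}{b}+\frac{\lambda|\alpha_2|}{\eta},\qquad b(0)=b_0>0 .$$
The right side is Lipschitz in $b$, so $b$ exists for all time and is nondecreasing. With $Y^2=\int_0^t|\alpha_1|^2$, we have
$$Y^2\le\frac{b^2}{2},\qquad\int_0^t|\alpha_2|\le\frac{\eta b}{\lambda},\qquad\int_0^t\lambda b|\alpha_2|=\eta\Big(\frac{b^2-b_0^2}{2}-Y^2\Big). \tag{7}$$

Convolution with $g$ has gain $1-\eta$ on $L^2$. Its gains from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$ are at most $\sqrt\kappa$, and its gain from $L^1$ to $L^\infty$ is at most $\kappa$. Hence $|\beta|\le\sqrt\kappa\,b\,(2^{-1/2}+1/3)$, and
$$(1+\theta)|\beta|\le\lambda b,\qquad\int_0^t|\beta|^2\le\Big((1-\eta)Y+\frac{\eta b}3\Big)^2\le(1-\eta)Y^2+\frac{\eta b^2}9 . \tag{8}$$

Define $N$ by $N^2/2=\eta b_0^2/2+\int_0^tp$, where
$$p=p_1+\lambda b|\alpha_2|,\qquad p_1=(1-\theta)|\alpha_1|^2-(1+\theta)|\beta|^2 .$$
By (7) and (8),
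$$\frac{N^2}2\ge\frac{\eta b^2}2-2\theta Y^2-(1+\theta)\frac{\eta b^2}9\ge\frac{\eta b^2}5 .$$
Since $|\alpha|^2=|\alpha_1|^2+2\lambda b|\alpha_2|+|\alpha_2|^2$,
$$w-p\ge\theta\big(|\alpha_1|^2+|\beta|^2\big)+|\alpha_2|^2 .$$
Also, (8) gives $p_1^2\le\lambda^2b^2(|\alpha_1|^2+|\beta|^2)$. Therefore
$$p^2\le(1+\theta)p_1^2+(1+\theta^{-1})\lambda^2b^2|\alpha_2|^2\le\frac7\eta\lambda^2b^2(w-p).$$
It follows that $\tau_L\dot N^2=\tau_Lp^2/N^2\le160\,\tau_L\kappa\,\eta^{-2}(w-p)$. For $\tau_L\le\eta^2/(160\kappa)$ this gives (4). Since $b_0$ is arbitrary, Lemma 1 applies. ∎

We now compare this estimate with the LMIs (11) of [2]. By a Schur complement, they ask for a realization and matrices $P\succ0$ and $X$ such that, with $j=B_Zv-P^{-1}Xx$,
$$x^TP(A_Z+I/\tau_S)x\le-x^TXx,\qquad x^TPj+\tau_L\,j^TPj\le w \tag{9}$$
for all $x$ and $v$.

**COROLLARY 1:** *For arbitrarily large $n$ there is a single-actuator law of order $n$, with $\eta\ge\frac12$ and $\tau_L^*\ge10^{-3}$, for which (9) forces $\tau_L\le11/\sqrt n$.*

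*Proof:* Let $p\ge4$ be a power of two, and let $n=2p$. The Rudin–Shapiro signs $s_k=\pm1$ satisfy $|\sum_{k=1}^ps_ke^{ikt}|\le\sqrt{2p}$ for all $t$ [8]. Use (6) with
$$g(t)=p^{-1/2}e^{-t}\sum_{k=1}^ps_k\cos(2\pi pkt).$$
Then $\kappa\le\sqrt2$ and $\int g^2\ge e^{-2}/2$. Any frequency is at distance less than $\pi p$ from at most one of the points $\pm2\pi pk$. Hence $\|S\|_\infty\le\frac12p^{-1/2}(1+2/\pi)<p^{-1/2}$, and Theorem 1 gives the bound on $\tau_L^*$.

Suppose (9) holds, and give the state space the norm defined by $P$. Setting $x=0$ gives $\|B\|\le\tau_L^{-1/2}$. Setting $v=0$ shows that $e^{At}$ is a contraction semigroup and that $\|C\|\le\frac12\tau_L^{-1/2}$. For such a semigroup, von Neumann's inequality states that $\|\int_0^\infty g(t)e^{At}dt\|\le\sup_\omega|\hat g(\omega)|$ [9]. Therefore
$$\int_0^\infty g^2\,dt=C\Big(\int_0^\infty g(t)e^{At}dt\Big)B\le\frac{\|S\|_\infty}{2\tau_L}.$$
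Thus $\tau_L\le e^2p^{-1/2}\le11/\sqrt n$. ∎

This use of von Neumann's inequality, to separate boundedness from Hilbert-space contractivity, is a classical device in operator theory.

## IV. NEARLY LOSSLESS CONTROL LAWS

We now construct laws with small margin for which $\tau_L^*$ can be found within an absolute constant factor. Let
$$\dot\xi=\Omega\xi+Gu,\qquad\xi\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $\Omega$ is skew-symmetric and $e^{\Omega T}=I$ for some $T>0$. Let $\rho=(\xi^TP\xi)^{1/2}$ with $P\succ0$. We want the bus power to be
$$w=\rho\dot\rho+\mu^2|u|^2+\xi^TQ\xi,\qquad\varepsilon I\preceq Q\preceq2\varepsilon I, \tag{10}$$
for small $\mu,\varepsilon>0$. This expression equals $|\alpha|^2-\xi^TM\xi$, where
$$\alpha=\mu u+\frac{G^TP\xi}{2\mu},\qquad M=\frac{PGG^TP}{4\mu^2}-\frac{P\Omega+\Omega^TP}2-Q. \tag{11}$$
We call the data *realizable* if $M=C^TC$ for a matrix $C$ with $m$ rows. In that case (5) and (6), with $A=\Omega-GG^TP/(2\mu^2)$ and $B=G/\mu$, define a law of order $n$ with $m$ actuators and bus power (10).

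When $u=0$, we have $\dot\rho=\psi(\xi):=\xi^TP\Omega\xi/\rho$. Define
$$\Phi=\max_{|\xi|=1}\frac1T\int_0^T\psi(e^{\Omega t}\xi)^2dt .$$
The next lemma says that feasibility is decided by comparing the transmission loss $\tau_L\Phi$ with the surplus power $\varepsilon$.

**LEMMA 2:** *Let the data be realizable, and let $H\ge100$ bound $\|\Omega\|$, $\|G\|$, $\|P\|$, $\|P^{-1}\|$, $T$ and $1/\Phi$. Suppose every unit state can be reached from $0$, and steered to $0$, in unit time with $|u|,|\xi|\le H$. Let $\mu\le H^{-6}$ and $\varepsilon=\mu^2H^{-18}$.*

*(a) The law satisfies $\eta\ge\mu^8$ and*
$$\frac{\varepsilon}{5\Phi}\le\tau_L^*\le\frac{20\,\varepsilon}{\Phi}.$$

*(b) There is an input, of duration at most $3H^{21}$, whose bus power $w$ has the following property. If $\int|\tilde w-w|\le\varepsilon$ on that interval, and (3) driven by $\tilde w$ has positive solutions there for arbitrarily small $V(0)$, then $\tau_L\le20\varepsilon/\Phi$.*

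*Proof:* Direct differentiation gives $|\psi|\le H^2|\xi|$ and $|\nabla\psi|\le H^3$ for $\xi\neq0$.

*Margin.* From rest, $\int_0^tw\ge\int_0^t(\mu^2|u|^2+\varepsilon|\xi|^2)$. Also $|\alpha|^2\le2\mu^2|u|^2+H^4|\xi|^2/(2\mu^2)$. Hence $1-\|S\|_\infty^2\ge2\varepsilon\mu^2H^{-4}\ge2\mu^8$, and so $\eta\ge\mu^8$.

*Lower bound.* We use the standard corrector from averaging theory,
$$\chi(\xi)=\int_0^T(1-t/T)\,\psi(e^{\Omega t}\xi)^2dt\ge0 .$$
It satisfies $|\nabla\chi|\le H^6|\xi|$. Integration by parts gives
$$\nabla\chi\cdot\Omega\xi=-\psi(\xi)^2+\frac1T\int_0^T\psi(e^{\Omega t}\xi)^2dt .$$
Consequently
$$\dot\chi\le-\psi^2+\Phi|\xi|^2+H^7|\xi||u|,\qquad|\dot\chi|\le H^4|\xi|^2+H^7|\xi||u| .$$

Take $\tau_L=\varepsilon/(5\Phi)\le\varepsilon H$ and $N^2=\rho^2+6\tau_L\chi$. The function $N$ is homogeneous of degree one in $\xi$ and smooth away from $0$, so it is Lipschitz. For $\xi\ne0$,
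$$|\dot N|\le|\dot\rho|+\frac{3\tau_L|\dot\chi|}{\rho}\le|\psi|+2H^2|u|+\frac{|\xi|}{H},$$
and hence $\dot N^2\le3\psi^2+12H^4|u|^2+\Phi|\xi|^2$. Using $3H^7|\xi||u|\le\Phi|\xi|^2+\frac94H^{15}|u|^2$, we obtain
$$N\dot N+\tau_L\dot N^2\le\rho\dot\rho+\tau_L\big(5\Phi|\xi|^2+H^{16}|u|^2\big)\le w .$$
At almost every time with $\xi=0$, we have $\dot N=0$ and $w\ge0$. Since $N(0)=0$, Lemma 1 gives feasibility.

*Part (b), which implies the upper bound.* Choose a multiple $T'$ of $T$ in $[H^{21},2H^{21}]$. Steer from rest to a unit vector attaining $\Phi$, hold $u=0$ for time $T'$, and steer back to rest. The last two terms of (10) integrate to at most $3\varepsilon T'$. Hence $\int|\tilde w-\rho\dot\rho|\le4\varepsilon T'$.

Take $V(0)^2/2\le\varepsilon T'$, and put $\Delta=(V^2-\rho^2)/2$. Then
$$\dot\Delta=(\tilde w-\rho\dot\rho)-\tau_L\dot V^2,$$
and $\Delta\ge0$ at the final time. Integrating forward from the start and backward from the end gives
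$$\tau_L\int\dot V^2\le5\varepsilon T',\qquad|\Delta|\le5\varepsilon T' . \tag{12}$$
On the interval where $u=0$, we have $\rho\ge H^{-1/2}$, so $|V-\rho|\le10\varepsilon T'H^{1/2}\le H^{-7}$. On that interval we also have $\dot\rho=\psi$, $|\dot\psi|\le H^4$ and $\int\psi^2=T'\Phi$. Integration by parts there gives
$$\int\psi\dot V\ge T'\Phi-H^{-7}(2H^2+H^4T')\ge\tfrac12T'\Phi .$$
By Cauchy–Schwarz, $\int\dot V^2\ge T'\Phi/4$. With (12), this gives $\tau_L\le20\varepsilon/\Phi$. ∎

We next choose $P$ and $\Omega$ so that $\Phi$ measures how often the storage is almost empty. Let $\dot q=\Omega_0q$ be a skew-symmetric flow with period $T_0\in2\pi\mathbb N$, whose first coordinate $q_0$ is constant. For a matrix $L$ and $\delta\in(0,1]$, define
$$\Psi=\max_{q\ne0}\frac1{T_0}\int_0^{T_0}\frac{\delta^2q_0^2}{|Le^{\Omega_0t}q|^2+\delta^2|q|^2}\,dt . \tag{13}$$
Let the integer $\Lambda\ge100$ bound $\|\Omega_0\|$, $\|L\|$, $T_0$ and $1/\delta$, and put $\sigma=\Lambda^{-7}$. We slow this flow down and add one fast oscillator $z\in\mathbb C\cong\mathbb R^2$. On $\xi=(q,z)$, define $\Omega$ and $P$ by
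$$\Omega\xi=(\sigma\Omega_0q,\ iz),\qquad\rho^2=|Lq|^2+\delta^2\big(|q|^2+|z|^2+q_0\operatorname{Re}z\big). \tag{14}$$
This flow has period $T=T_0/\sigma$.

**LEMMA 3:** *For (14), $\delta^2\Psi/100\le\Phi\le\delta^2\Psi$. Moreover $\|\Omega\|$, $\|P\|$, $\|P^{-1}\|$, $T$ and $1/\Phi$ are at most $\Lambda^9$.*

*Proof:* Taking $q$ to be the first basis vector gives $\Psi\ge\Lambda^{-4}/2$. For $|\xi|=1$,
$$|Lq|^2+\tfrac12\delta^2\le\rho^2\le|Lq|^2+\tfrac32\delta^2,\qquad\psi=\frac{\sigma\,(Lq)^TL\Omega_0q}{\rho}-\frac{\delta^2q_0\operatorname{Im}z}{2\rho}.$$
The first term of $\psi$ has modulus at most $\Lambda^{-5}\le\delta\sqrt\Psi/25$. The second has mean square at most $\delta^2\Psi/2$ on every unit orbit.

Now take $q$ attaining $\Psi$, with $|q|^2=|z|^2=\frac12$. Averaging over the initial phase of $z$ replaces $(\operatorname{Im}z)^2$ by $\frac14$. For some phase, the second term therefore has mean square at least $\delta^2\Psi/48$. The triangle inequality in $L^2$ gives both bounds on $\Phi$. The remaining bounds follow from the estimates above. ∎

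## V. FINITE FEASIBILITY TESTS

Fix $Z_e$, $\tau_S$, the order and the number of actuators. A *finite test* is a semialgebraic set $\mathcal T$ of tuples $(A_Z,B_Z,C_Z,D_Z,\tau_L)$, all of which are feasible. Let $\tau_{\mathcal T}(Z)$ be the supremum of the $\tau_L$ that it accepts for a given realization of $Z$, with $\sup\emptyset=0$.

By the Tarski–Seidenberg theorem, this covers every sufficient condition built from finitely many polynomial inequalities and real quantifiers. Examples are (9), any finite system of linear or bilinear matrix inequalities with auxiliary variables, sum-of-squares conditions of fixed degree, and rational frequency-domain inequalities.

**THEOREM 2:** *Fix any $Z_e>0$ and $\tau_S\in(0,\infty]$. Let $\mathcal T$ be a finite test for single-actuator laws of order seven. There is a sequence of such laws, with positive margins $\eta$, along which*
$$\frac{\tau_{\mathcal T}(Z)}{\tau_L^*(Z)}\to0\qquad\text{and}\qquad\tau_{\mathcal T}(Z)\le\eta^{c}\,\tau_L^*(Z),$$
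*where $c>0$ is an absolute constant. In particular, the set of feasible tuples is not semialgebraic.*

*Proof: Step 1: a family that detects resonance.* Let $q=(q_0,q_1,q_2)\in\mathbb R\times\mathbb C^2$. For $0<\omega<1$, put
$$\Omega_0q=(0,\ iq_1,\ i\omega q_2),\qquad Lq=(q_1-q_0,\ q_2-q_0).$$
For a large integer $K$, take $\delta=K^{-2}$, $T_0=2\pi K^3$ and $\Lambda=7K^3$. Consider the interlaced frequencies
$$\omega_j=j/K,\qquad\omega_j'=j/K+K^{-3},\qquad1\le j<K .$$

For $\omega=\omega_j$, the orbit of $(1,1,1)$ has period $2\pi K$. On it, the integrand of (13) is at least $\frac15$ for $|t|\le\delta$. Thus
$$\Psi(\omega_j)\ge K^{-3}/16. \tag{15}$$

For $\omega=\omega_j'$, use $|q_l-q_0|\ge|q_0||\sin\arg q_l|$ for $l=1,2$. On any orbit, the integrand of (13) is then at most $h(t+\phi_1)\,h(\omega t+\phi_2)$ for some phases $\phi_1,\phi_2$, where
$$h(t)=\delta\,(\sin^2t+\delta^2)^{-1/2}.$$
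On $[0,2\pi]$, $h$ has mean $\bar h=O(\delta\log(1/\delta))$ and total variation at most $4$. The reduced denominator of $\omega_j'$ is $K^3$. Shifts of $t$ by multiples of $2\pi$ therefore fix the first factor and move the argument of the second through $K^3$ equally spaced points. Hence
$$\Psi(\omega_j')\le\bar h\,(\bar h+4K^{-3})=O(K^{-4}\log^2K). \tag{16}$$

*Step 2: realization with one actuator.* Form (14), which has seven states. Then
$$\xi^TP\Omega\xi=q_0\,\ell(\xi),\qquad\ell(\xi)=\sigma\operatorname{Im}q_1+\sigma\omega\operatorname{Im}q_2-\tfrac12\delta^2\operatorname{Im}z .$$
Let $e_0$ be the basis vector for $q_0$, and put $G=P^{-1}e_0$. Then
$$\rho\dot\rho=q_0(u+\ell)=\alpha_0^2-\beta_0^2,\qquad\alpha_0=\tfrac12(u+\ell+q_0),\quad\beta_0=\tfrac12(u+\ell-q_0).$$
Solving $PG=e_0$ shows that $G$ is a positive multiple of $\big(1,(1+\delta^2)^{-1},(1+\delta^2)^{-1},-\frac12\big)$. The frequencies $0,\sigma,\sigma\omega,1$ are distinct, so $(\Omega,G)$ is controllable.

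The feedback $u=-\ell-q_0$, which makes $\alpha_0=0$, is stabilizing. Indeed, it gives $\rho\dot\rho=-q_0^2$. If $q_0\equiv0$, then $u\equiv0$ because the first entry of $G$ is nonzero. Then $\ell\equiv0$ along a free orbit, which forces $\xi=0$. LaSalle's principle gives stability.

Let $\frac12\xi^TX\xi$ be the minimum of $\int_0^\infty(\alpha_0^2+\mu^2u^2+\varepsilon|\xi|^2)\,dt$ from the state $\xi$. The Riccati equation says that
$$\alpha_0^2+\mu^2u^2+\varepsilon|\xi|^2+\frac d{dt}\Big(\tfrac12\xi^TX\xi\Big)=\gamma^2$$
for a scalar linear form $\gamma(\xi,u)$. So (10), with $P+X$ in place of $P$ and $Q=\varepsilon I$, equals $\gamma^2-\beta_0^2$. This form has at most one positive and one negative square. By Sylvester's law of inertia, the corresponding $M$ in (11) is positive semidefinite of rank at most one.

The data are therefore realizable with one actuator. Fix the sign of $C$ by making its first nonzero entry positive, and call the resulting law $Z_\omega$. Its realization is a semialgebraic function of $(\omega,\delta,\sigma,\mu,\varepsilon)\in(0,1)^5$.

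*Step 3: choice of parameters.* Here $O(1)$ denotes an absolute constant. For $\omega=\omega_j$ or $\omega_j'$, the entries of $\Omega,P,G$ are rationals with numerators and denominators bounded by $\Lambda^{O(1)}$. The dimension is fixed, so Cramer's rule bounds by $\Lambda^{O(1)}$ both the change to controllable canonical coordinates and its inverse. Hermite interpolation in those coordinates gives the steering required in Lemma 2, with bound $\Lambda^{O(1)}$.

Cramer's rule likewise bounds the solution of the Lyapunov equation for the feedback that makes $\alpha_0=0$. Using that feedback as a competitor gives $0\preceq X\preceq\mu^2\Lambda^{O(1)}I$ whenever $\varepsilon\le\mu^2$. Replacing $P$ by $P+X$ changes $\psi$ by at most $\Lambda^{O(1)}\|X\|$ on the unit sphere.

Choose $H=\Lambda^{c_1}$ and then $\mu=\Lambda^{-c_2}$, with sufficiently large absolute constants $c_1,c_2$, and set $\varepsilon=\mu^2H^{-18}$. The replacement then changes $\Phi$ by at most a factor of two, and Lemma 2 applies. By Lemma 3, $\tau_L^*(Z_\omega)$ is within an absolute constant factor of $\varepsilon/(\delta^2\Psi(\omega))$. By (15) and (16), there is $r>0$ such that, for all $j$,
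$$\tau_L^*(Z_{\omega_j})\le r,\qquad\tau_L^*(Z_{\omega_j'})\ge c_3\,r\,K/\log^2K, \tag{17}$$
with $c_3>0$ absolute. All these laws have $\eta\ge\mu^8\ge K^{-O(1)}$.

*Step 4: counting components.* Consider the set
$$W=\{\omega\in(0,1):\tau_{\mathcal T}(Z_\omega)>r\}.$$
It belongs to a single semialgebraic family, with parameters $(\delta,\sigma,\mu,\varepsilon,r)$. The members of such a family have a uniformly bounded number of connected components [10].

Since $\tau_{\mathcal T}\le\tau_L^*$, the set $W$ contains no $\omega_j$. If it contained every $\omega_j'$, it would have at least $K-1$ components. For all large $K$, it therefore omits some $\omega_j'$. By (17), that law has $\tau_{\mathcal T}/\tau_L^*=O(K^{-1}\log^2K)$. Together with $\eta\ge K^{-O(1)}$, this proves the theorem. ∎

Step 4 uses only the uniform bound on components. The theorem therefore holds for tests definable in any o-minimal expansion of the real field [10]. In particular, allowing real exponentials and logarithms in the test does not help.

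## VI. COMPLEXITY OF STORAGE DESIGN AND CONTROL SYNTHESIS

Theorem 2 leaves room for algorithms whose effort depends on the data. We now show that, unless P = NP, no polynomial-time algorithm is accurate in general. Throughout this section $Z_e=4I$, and all numerical data are rationals written in binary.

**THEOREM 3:** *Fix a rational $\tau_S>0$, or $\tau_S=\infty$. Given a law $Z$ of order $n$ with $n$ actuators and a number $\tau>0$, it is NP-hard to distinguish*
$$\tau_L^*(Z)<\tau\qquad\text{from}\qquad\tau_L^*(Z)>2^{n^{1/5}}\tau .$$

*Proof:* We reduce from the problem of deciding whether a graph on vertices $1,\dots,\nu$ has a clique of size $h$, where $2\le h\le\nu$. By adding isolated vertices, we may assume that $\nu$ is large.

*Step 1: a translation-invariant form of the problem.* Cliques were embedded in circulant graphs by Codenotti, Gerace and Vigna [11], and we use the same idea. Label vertex $a$ by
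$$c_a=a+4\nu^2a^2+16\nu^4a^3\le21\nu^7 .$$
A sum of three labels determines the first three power sums of the vertices, and hence their multiset. The same is true modulo any $N>63\nu^7$.

Call a residue modulo $N$ *allowed* if it equals $c_a-c_b$ for an edge $ab$. Call a set of residues *admissible* if all its nonzero differences are allowed. We claim that the largest admissible set has the size of the largest clique.

The labels of a clique form an admissible set. Conversely, translate an admissible set so that it contains $0$. Each other element then corresponds to an ordered edge. For two distinct such edges $(a,b)$ and $(a',b')$, there is an edge $(a'',b'')$ with $\{a,b',b''\}=\{b,a',a''\}$ as multisets. It follows that either $a=a'$ and $bb'$ is an edge, or $b=b'$ and $aa'$ is an edge. Ordered pairs that agree pairwise in one coordinate all agree in the same coordinate. The common vertex and the other endpoints therefore form a clique of the same size as the admissible set.

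*Step 2: the flow.* Let $k=\nu^8$, and choose distinct primes $N_1,\dots,N_k$ in $[k,k\log^2k]$. These exist for large $k$ by the prime number theorem. Put $\Pi=\prod_jN_j$ and $\delta=1/\Pi$.

For a degree $d$ chosen below, let $q$ consist of $q_0$ and the coefficients of $k$ real trigonometric polynomials
$$x_j(s)=q_{j0}+\operatorname{Re}\sum_{l=1}^dq_{jl}e^{2\pi ils/N_j}.$$
The flow $\dot q_{jl}=i(l/N_j)q_{jl}$ translates every $x_j$ by $t/2\pi$. Its generator is rational, and it has period $T_0=2\pi\Pi$. Let block $j$ of $Lq$ list $x_j(0)-q_0$, followed by $x_j(l)$ for each nonzero residue $l$ modulo $N_j$ that is not allowed.

*Step 3: the case of no clique of size $h$.* In (13) we may take $q_0=1$. Fix $s\in[0,1)$. Consider the residues $l$ modulo $N_j$ for which block $j$ has norm less than $\frac12$ at time $2\pi(s+l)$. These residues form an admissible set, since otherwise some value of $x_j$ would be both greater and less than $\frac12$. So there are at most $h-1$ of them.

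By the Chinese remainder theorem, $|Le^{\Omega_0t}q|<\frac12$ for at most a fraction $(h-1)^k/\Pi$ of the time. Hence
$$\Psi\le\frac{(h-1)^k}{\Pi}+4\delta^2\le\frac{2(h-1)^k}{\Pi}. \tag{18}$$

*Step 4: the case of a clique of size $h$.* Let $\mathcal I$ be its set of labels. Take $q_0=1$. Let $x_j$ be the convolution, modulo $N_j$, of the indicator of $\mathcal I+[-\frac12,\frac12]$ with the probability kernel proportional to $\cos^{2d}(\pi s/N_j)$.

Put $\vartheta=\pi/(8N_j)$. Comparison with the interval $|s|\le\frac18$ shows that the kernel's mass outside $|s|\le\frac14$ is at most
$$4N_j\Big(\frac{\cos2\vartheta}{\cos\vartheta}\Big)^{2d}\le4N_j\cos^{2d}\vartheta\le4N_je^{-d/(7N_j^2)}.$$
Choose $d=O(k^3\log^5k)$ so that this is at most $\delta^2$ for every $j$.

Since $0\le x_j\le1$, we have $|q|^2\le1+2k$. Suppose $t/2\pi$ is within $\frac14$ of an integer that lies in $\mathcal I$ modulo every $N_j$. Then every entry of $Le^{\Omega_0t}q$ has modulus at most $\delta^2$. There are at most $\Pi$ entries, so the norm is at most $\delta$. Such times make up a fraction $h^k/(2\Pi)$ of the period. Hence
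$$\Psi\ge\frac{h^k}{4(k+1)\Pi}. \tag{19}$$

*Step 5: the law.* Replace $L$ by a rational matrix within $\delta$ in norm. This changes the denominator in (13), and hence $\Psi$, by a factor of at most $3$. Form (14) with $\Lambda=7\Pi$, and take
$$G=I,\qquad H=\Lambda^9,\qquad\mu=H^{-6},\qquad\varepsilon=H^{-30}.$$
The order is $n=3+k(2d+1)=O(k^4\log^5k)$. The steering in Lemma 2 is achieved by ramping the amplitude of a free orbit linearly.

With $Q=\frac32\varepsilon I$, the matrix $M$ in (11) satisfies $M\succeq I$. Compute a rational approximate Cholesky factor $C$ with $\|C^TC-M\|\le\varepsilon/2$, and absorb the error into $Q$. The data are now realizable, and (6) gives a rational law $Z$. Since $\log H=O(k\log k)$, the construction takes polynomial time.

Let $\Psi_1=h^k/(12(k+1)\Pi)$ and $\tau=4000\,\varepsilon/(\delta^2\Psi_1)$. If the clique exists, Lemmas 2 and 3 with (19) give
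$$\tau_L^*\le20\varepsilon/\Phi\le\tau/2. \tag{20}$$
If it does not, the same lemmas with (18) give
$$\frac{\tau_L^*}{\tau}\ge\frac{(h/(h-1))^k}{O(k)}\ge\frac{\exp(k^{7/8})}{O(k)} .$$
This exceeds $2^{n^{1/5}}$ for large $\nu$, because $n^{1/5}=O(k^{4/5}\log k)$. ∎

We turn to the synthesis problem of [2]. A linear plant is passive from $f$ to $v$ and is driven by unit white noise $a$. Its performance output $y$ may include stable weighting filters. Let $J^*(\tau_L)$ be the infimum of the stationary value of $J=\mathbb E|y|^2$ over all feasible linear time-invariant laws of any finite order.

**THEOREM 4:** *Given such a plant with $n$ actuators and $2n$ states, and positive numbers $\tau_S$, $\tau$ and $J_1$, it is NP-hard to distinguish*
$$J^*(\tau)\ge J_1\qquad\text{from}\qquad J^*\big(2^{n^{1/5}}\tau\big)=0 .$$
*In particular, approximating $J^*$ within any multiplicative factor is NP-hard.*

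*Proof:* Let $Z_0$ and $\tau$ be the law and threshold from the preceding proof, constructed with $\tau_S=3H^{21}$. In unscaled signals, take the plant
$$\dot v=-v+f+a,\qquad y=f-Z_0v .$$
If there is no clique of size $h$, then $Z_0$ is feasible at $2^{n^{1/5}}\tau$ and gives $y=0$.

Suppose the clique exists, and let $Z$ be feasible at $\tau$. Here $w=|v|^2-|v+f/2|^2$, and feasibility implies $\int_0^tw\ge0$. So $I+Z/2$ is a contraction, and $\|Z(i\omega)\|\le4$. The map from $a$ to $y$ is $(Z-Z_0)((1+s)I-Z)^{-1}$. Therefore
$$J\ge\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\|Z(i\omega)-Z_0(i\omega)\|^2}{(5+|\omega|)^2}\,d\omega .$$

Let $v=e^{-t/\tau_S}\alpha$, extended by zero, where $\alpha$ is the input of Lemma 2(b) for $Z_0$ with the linear ramps of Step 5. The $L^1$ norm, $L^2$ norm and total variation of $v$ are at most $H^{O(1)}$. Hence $|\hat v(\omega)|\le H^{O(1)}/(5+|\omega|)$, and
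$$\|(Z-Z_0)v\|_2\le H^{O(1)}\sqrt J .$$
This input lasts at most $\tau_S$. The scaled bus powers of $Z$ and $Z_0$ on that interval therefore differ in $L^1$ by at most
$$e^2\,\|v\|_2\,\|(Z-Z_0)v\|_2\le H^{O(1)}\sqrt J .$$
If this were at most $\varepsilon=H^{-30}$, Lemma 2(b) would give $\tau\le20\varepsilon/\Phi$, contradicting (20). Thus $J\ge J_1:=H^{-c_4}$ for a sufficiently large absolute integer $c_4$. ∎

## VII. CONCLUSIONS

The conservatism of the known feasibility LMIs cannot be removed by finding better LMIs. Once transmission losses are present, every finite algebraic test is conservative by an unbounded factor, even for one actuator and order seven. With many actuators, both the least efficient admissible storage and the optimal linear $H_2$ performance are NP-hard to approximate.

A passivity margin removes the obstruction to estimating the storage requirement. Theorem 1 locates the Pareto front within $80/\eta^2$ in every dimension, while Theorem 2 shows that a finite test must lose some power of $1/\eta$.

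Several questions remain. We have not determined the best power of $1/\eta$ or optimized the constants. The NP-hard instances have exponentially separated time scales and as many actuators as states, so the complexity for a single actuator, or for polynomially bounded data, is open. Theorem 4 makes no claim about nonlinear or time-varying laws.
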